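# Reputation Cycles in Online Markets with Limited Seller Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long-run reputations in the online market model of Ma, Huang, Başar, Liu, and Chen, in the scenario where each seller has a limited capacity and serves one buyer per time slot. A seller's reputation is his share of the rating-weighted amount sold so far. Simulations of the model suggest that reputations converge. We prove almost sure convergence for two sellers, and for any number of equal-capacity sellers who charge their monopoly prices. In general, however, convergence fails. Take any number $S\ge3$ of sellers, any arrival distribution with full support, and any valuation-to-cost ratio above $\max\{S,5\}$. We construct capacities, and open sets of ratings and initial reputations, for which reputations oscillate forever although the pricing game has a unique mixed equilibrium in every slot. This happens with probability close to one when the initial sales history is long. Under a further explicit condition on arrivals, two sellers overtake each other infinitely often. In suitable three-seller markets, either price competition alone or unequal capacities alone prevent convergence. The oscillations that we construct have small amplitude.

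## I. Introduction

### A. Background and Motivation

In an online market, reputations affect prices, prices affect sales, and sales feed back into reputations. Ma et al. [1] modeled this loop by coupling a pricing game with a Pólya urn. They proved that reputations converge when one seller of unlimited capacity dominates the market. For limited capacities, they observed convergence in simulations.

Convergence is natural to expect. Ratings and costs are fixed, demand is stationary, and each new sale matters less than earlier ones. But the model contains a second feedback. Buyers purchase more at lower prices, so a seller whom a rival forces to discount also builds reputation faster. A strong rival can therefore help a seller's reputation. We show that this effect can keep the market moving forever.

### B. Model and Problem Formulation

We work in the limited capacity and one buyer per seller scenario of [1]. Sellers either play a Nash equilibrium in each slot (*competitive pricing*) or all charge their monopoly prices (*monopoly pricing*). We ask two questions:

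- Must reputations converge, and must their order eventually stop changing?
- If not, is the cause price competition, unequal capacities, or the number of sellers?

### C. Solutions and Contributions

- *Two-Seller Scenario.* Reputations converge almost surely under both pricing rules, for all ratings and capacities (Theorem 1).
- *Unequal Capacity Scenario.* For $S\ge3$, every full-support arrival distribution, and every valuation-to-cost ratio above $\max\{S,5\}$, competitive pricing produces permanent oscillations for suitable capacities, ratings, and initial histories. Under an explicit condition on arrivals, two sellers exchange places infinitely often (Theorem 2). The six sellers, valuation, cost, and Poisson arrivals simulated in [1] meet these conditions. Monopoly pricing can also oscillate in suitable three-seller markets (Theorem 3).
- *Equal Capacity Scenario.* Monopoly pricing always leads to convergence (Theorem 4). In suitable three-seller markets, competitive pricing does not (Theorem 5).

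Section II reviews related work, and Section III gives the model. Sections IV–VI treat the three scenarios, and Section VII concludes. Proofs are in the appendices.

## II. Literature Review

### A. Reputation and Pricing

The closest work is [1]. To our knowledge, neither convergence nor its failure has been proved for its limited capacity scenario. Price cycles are familiar from Maskin and Tirole [2], where firms react in turn to each other's prices. Our sellers move simultaneously, and what oscillates is their share of all past sales.

### B. Urn Models of Market Shares

Hill, Lane, and Sudderth [3] proved convergence for a broad class of two-color urns, and Theorem 1 uses their crossing argument. Dosi, Ermoliev, and Kaniovski [4] applied generalized urns to competing technologies. Analytis, Gelastopoulos, and Stojic [5] proved that rankings and shares converge when increments depend only on ranks and satisfy a reinforcement condition. Here increments also depend on the shares and on equilibrium prices, and both conclusions can fail.

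An urn with a freely chosen reinforcement rule can approach a periodic orbit [6]. Our rule is dictated by a pricing game, and the task is to find an attracting oscillation within that constraint. We pass from differential equations to the urn by the standard method surveyed in [7]. Our stability test is a local form of a classical criterion for Liénard equations [8]. The mechanism of Theorem 3 is that of relay feedback [9].

### C. Contests with Bid Caps

The single-slot game resembles an all-pay contest [10] with bid caps [11], [12]. Lemma 2 adapts the usual arguments for such contests, and we include its proof for completeness.

## III. System Model

### A. Interactions between Sellers and Buyers

Seller $s\in\{1,\dots,S\}$ has a rating $\omega_s\in(0,1]$, a capacity $b_s>0$, and a reputation $r_s$. The unit cost is $c$. Buying an amount $x$ from seller $s$ at unit price $p_s$ gives a buyer the payoff $\rho\log(1+r_sx)-p_sx$. The buyer therefore picks the available seller with the highest ratio $r_s/p_s$ and buys $\rho/p_s-1/r_s$. A price is feasible if it is at least $c$ and this amount lies in $[0,b_s]$.

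The numbers of buyers in different slots are i.i.d. Let $Q_j$ be the probability that at least $j$ buyers arrive, so the seller in rank $j$ sells with probability $Q_j$. We assume throughout that
$$Q_1>Q_2>\dots>Q_S>0 .$$

Define
$$V=\rho/c,\qquad v_s=Vr_s,\qquad k_s=b_s/V,\qquad \phi_s=\rho r_s/p_s .$$
Seller $s$ is *active* if $v_s>1$. Otherwise he sells nothing. We call $\phi_s$ his *bid*. The feasible bids form the interval $[1,M_s]$, where $M_s=\min\{v_s,1+k_sv_s\}$. A sale at bid $\phi$ has amount $V(\phi-1)/v_s$ and profit $(\rho/v_s)m_s(\phi)$, where
$$m_s(\phi)=(v_s-\phi)(1-1/\phi).$$
This function is strictly concave with peak at $\sqrt{v_s}$. The *monopoly bid* $\min\{\sqrt{v_s},M_s\}$ thus strictly dominates all lower bids.

This is Game 3 of [1]. We treat prices as continuous. Ties go to the seller with the larger $M_s$, and then to the smaller index. This convention replaces the $\varepsilon$-undercutting of [1]: the seller who could cut further wins.

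### B. Seller Reputation

Let $q_s[t]$ be the amount sold in slot $t$. Starting from $X_s[0]>0$, put
$$X_s[t+1]=X_s[t]+q_s[t],\qquad Y[t]=\sum_s\omega_sX_s[t],\qquad r_s[t]=\frac{\omega_sX_s[t]}{Y[t]} .$$
Transactions are thus measured by amount, as in [1, Theorem 3]. Let $\bar q_s[t]$ be the expectation of $q_s[t]$ given the past, and define the *drift*
$$h_s=\omega_s\bar q_s-r_s\sum_j\omega_j\bar q_j .$$

**Lemma 1.** *Under any pricing rule,*
$$r[t+1]-r[t]=h[t]/Y[t]+\nu[t],$$
*where $\sum_t|r[t+1]-r[t]|^2<\infty$ and $\sum_tH[t]\cdot\nu[t]$ converges almost surely for every bounded adapted sequence $H$. Moreover, $\sup_n|\sum_{t<n}\nu[t]|\to0$ in probability as $Y[0]\to\infty$.*

*Proof.* See Appendix A.

### C. Two Pricing Rules

Under *competitive pricing*, sellers play a Nash equilibrium (NE) of the single-slot game, possibly mixed, whenever one exists. Under *monopoly pricing*, every active seller uses his monopoly bid. The latter is the multi-seller profile $p_s=\sqrt{c\rho r_s}$ of [1, Lemma 8], raised to the lowest feasible price when capacity binds.

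We say that a market *can cycle* if there are nonempty open sets of rating vectors and of initial reputation vectors for which
$$\Pr\big(r[t]\text{ has no limit}\big)\to1\qquad\text{as }Y[0]\to\infty .$$

## IV. Two-Seller Scenario

### A. Single-Slot Game Analysis

We solve a slightly more general game, which we will reuse. Two sellers compete for ranks $j$ and $j+1$. Seller $i$ bids in $[a_i,M_i]$, where $m_i$ is strictly decreasing and $m_i(a_i)>0$. After rescaling, he earns $m_i(\phi_i)$ if he wins and $\theta m_i(\phi_i)$ if he loses, with $\theta=Q_{j+1}/Q_j$.

Let $R_i$ be the largest feasible bid with $m_i(R_i)\ge\theta m_i(a_i)$, and let $a=\max\{a_1,a_2\}$. Write $F_i$ for the distribution function of seller $i$'s bid, and put $W_i=\theta+(1-\theta)F_{3-i}$.

**Lemma 2.** *If $R_1>R_2$, the game has a unique NE. If $a\ge R_2$, the bids are $a$ and $a_2$. If $a<R_2$, then*
$$W_1(\phi)=\frac{m_1(R_2)}{m_1(\phi)},\qquad W_2(\phi)=\frac{\theta m_2(a_2)}{m_2(\phi)}\qquad(a\le\phi<R_2).\tag{1}$$
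*The mass $F_i(a)$ sits at $a_i$, and seller 1's remaining mass sits at $R_2$.*

*Proof.* See Appendix B.

In particular, there is no pure NE when $a<R_2$. We therefore do not use the pure profile of [1, Theorem 5]. Since almost every bid of seller $i$ earns his equilibrium payoff $u_i$,
$$\bar q_i=\frac{VQ_j}{v_i}\,\mathbb E\Big[\frac{u_i\phi_i}{v_i-\phi_i}\Big].\tag{2}$$

### B. Dynamic Analysis

**Theorem 1.** *If $S=2$, then $r[t]$ converges almost surely under either pricing rule.*

*Proof.* See Appendix C.

## V. Unequal Capacity Scenario

Let $S\ge3$ and $V>S$. The second condition is exactly what allows all sellers to be active.

### A. Single-Slot Game Analysis

Put $\theta=Q_2/Q_1$ and $\bar v=(V-2)/(S-2)>1$. For a small $\ell>0$, let $\kappa=\ell^3$ and choose the capacities
$$k_1=1,\qquad k_2=\kappa(1+\ell),\qquad k_s=\frac{\kappa}{(s-2)\bar v}\quad(s\ge3).\tag{3}$$
We consider the states
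$$v_i=1+\kappa(1+z_i)\quad(i=1,2),\qquad |v_s/v_3-1|\le\kappa\quad(s\ge3),\tag{4}$$
where $z$ belongs to
$$\mathcal Z=\{z\in(0,1)^2:\ 4Q_iz_i>Q_3(1+z_i)^2\text{ for }i=1,2\}.$$

**Lemma 3.** *Fix a compact subset of $\mathcal Z$. For all small $\ell$ and all states (4) with $z$ in that subset, the single-slot game has a unique NE. In it, each seller $s\ge3$ has rank $s$ and sells $b_s$ when chosen. For $i=1,2$, uniformly in the state,*
$$\bar q_i=C_i\Big(1+\frac{\ell^2}{2(1-\theta)}\,g_i(z)+O(\ell^3)\Big),$$
*where $C_i>0$ does not depend on the state and*
$$g_1(z)=-\theta\,\frac{1-z_2}{z_1z_2},\qquad g_2(z)=\frac{1-z_1}{z_1z_2}.$$

*Proof.* See Appendix D.

Sellers 1 and 2 both undercut seller 3 and then randomize over further discounts. When seller 2 gains reputation, seller 1 must discount more to keep him indifferent, and so seller 1 sells *more*. When seller 1 gains reputation, seller 2 discounts less often and sells *less*. The two reputations interact like predator and prey.

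### B. Dynamic Analysis

The following is our main result.

**Theorem 2.** *Let $S\ge3$ and $V>S$, and consider competitive pricing.*

*(a) If $V>5$, then for every arrival distribution there are capacities for which the market can cycle.*

*(b) If $Q_3/Q_2<1-(2V-3)^{-2}$, then there are capacities for which the market can cycle with*
$$\liminf_{t\to\infty}\,(r_1[t]-r_2[t])<0<\limsup_{t\to\infty}\,(r_1[t]-r_2[t]).$$

*In both cases, with probability tending to one, all sellers stay active and the NE is unique in every slot.*

*Proof.* See Appendix F, which uses two lemmas from Appendix E.

The simulations in [1] have $S=6$, $V=100$, and Poisson arrivals of rate 10. There $1-Q_3/Q_2>50e^{-10}>197^{-2}$, so both parts apply. Only the capacities, ratings, and initial history need to be chosen.

Oscillation is also possible without price competition.

**Theorem 3.** *Let $S=3$ and $V\ge9$. There is $\gamma=\gamma(V)>0$ such that, whenever $Q_2/Q_1>1-\gamma$, the market can cycle under monopoly pricing for suitable capacities.*

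*Proof.* See Appendix G.

In this market, each order of the top two bids drives the reputations toward a state at which that order is reversed.

## VI. Equal Capacity Scenario

### A. Monopoly Pricing

**Theorem 4.** *Suppose that all capacities are equal, or that all are at least $V/4$. Then, for any $S$, $r[t]$ converges almost surely under monopoly pricing.*

*Proof.* See Appendix H.

Capacities of at least $V/4$ never restrict the monopoly price. Theorem 4 thus proves, for such capacities, the convergence observed in [1, Section VII-B].

### B. Competitive Pricing

**Theorem 5.** *Let $S=3$. There is an absolute constant $\gamma>0$ such that, whenever $V>1/\gamma$ and $Q_3/Q_2<\gamma$, the market can cycle under competitive pricing for a suitable common capacity. With probability tending to one, the NE is unique in every slot.*

*Proof.* See Appendix I.

By Theorem 4, the same market converges under monopoly pricing, so competition is what causes the oscillation.

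At the states used for Theorems 2 and 5, the punishment strategies of [1] cannot enforce monopoly prices. At those prices, the lower-ranked of sellers 1 and 2 has a profitable deviation, and he earns no more than he can guarantee in every slot.

**Table I. Must reputations converge?**

| | Two sellers | More sellers, equal capacities | More sellers, unequal capacities |
|---|---|---|---|
| Monopoly pricing | Yes (Theorem 1) | Yes (Theorem 4) | No (Theorem 3) |
| Competitive pricing | Yes (Theorem 1) | No (Theorem 5) | No (Theorem 2) |

## VII. Conclusion

Fixed ratings, stationary demand, and a unique price equilibrium do not guarantee stable reputations. Convergence holds for two sellers and for equal-capacity sellers at monopoly prices. With three sellers, it can fail once either equal capacities or monopoly pricing is dropped.

Our constructions are perturbative. The amplitudes and the open sets of ratings are small, and Theorems 2 and 5 use very small capacities. We have not determined how large the oscillations can be. It also remains open whether they occur when reputation counts buyers instead of amounts, or when a seller can serve several buyers.

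## Appendix A: Proof of Lemma 1

Let $\Delta=Y[t+1]-Y[t]\le SV$ and $\hat h_s=\omega_sq_s-r_s\Delta$. Then $r[t+1]-r[t]=\hat h/Y[t+1]$ and $|\hat h|\le2\Delta$. Telescoping $1/Y[t]-1/Y[t+1]$ gives
$$\sum_t\frac{\Delta[t]^2}{Y[t]^2}\le\beta:=\frac{SV}{Y[0]}\Big(1+\frac{SV}{Y[0]}\Big).$$
Now
$$\nu[t]=\frac{\hat h-h}{Y[t]}-\frac{\hat h\,\Delta}{Y[t]\,Y[t+1]} .$$
The first terms are martingale differences of total variance at most $4\beta$. The second terms have absolute sum at most $2\beta$. The claims follow from $L^2$ martingale convergence and Doob's inequality. ∎

## Appendix B: Proof of Lemma 2

Seller 2's bids above $R_2$ are strictly dominated by $a_2$. This settles the case $a_1>R_2$, so assume $a_1\le R_2$ and consider any NE.

*Payoffs.* Bidding just above $R_2$ shows that $u_1\ge m_1(R_2)>\theta m_1(a_1)$. Thus seller 1 also bids at most $R_2$. At a common atom, the loser of the tie would raise his bid if he could. A common atom can therefore occur only at $M_2$, where seller 2 loses.

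Let $\underline\phi$ be the bottom of seller 1's support. Since $u_1>\theta m_1(a_1)$, right-continuity gives $F_2(\underline\phi)>0$. Seller 2's bids up to $\underline\phi$ lose almost surely. Hence they equal $a_2$, and $u_2=\theta m_2(a_2)$. If $a=R_2$, these facts force the stated pure profile.

Now let $a<R_2$. Seller 1's support must reach $R_2$, since otherwise seller 2 could win surely and earn more than $u_2$. Hence $u_1=m_1(R_2)$.

*Distributions.* Put $U_i=m_iW_i$. On $[a,R_2)$ we have $U_i\le u_i$, because seller $i$ can bid slightly higher. By upper semicontinuity, $U_i\ge u_i$ on his support.

Suppose that $U_i(\phi_0)<u_i$ for some $\phi_0\in(a,R_2)$. Let $\phi_1>\phi_0$ be the next point of seller $i$'s support. It exists, since otherwise neither seller would bid above $\phi_0$. The rival does not bid in $(\phi_0,\phi_1)$, where $\phi_0$ would be better. So $U_i(\phi_1)\ge u_i$ forces an atom of the rival at $\phi_1$. That atom is optimal only if it wins a tie against an atom of seller $i$. But then seller $i$'s atom earns $m_i(\phi_1)W_i(\phi_0)<u_i$, a contradiction.

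This proves (1). If $a_i<a$, bids in $(a_i,a]$ lose almost surely and are not used.

Conversely, the functions in (1) increase and take values in $[\theta,1]$, so they define distributions. In each stated profile, almost every bid used earns $u_i$, and no feasible bid earns more. ∎

## Appendix C: Proof of Theorem 1

We first show that $h_1$ is a continuous function of $r_1$ on a dense open subset of $(0,1)$. This is clear on intervals where at most one seller is active. Under monopoly pricing, the two bids coincide for at most one value of $r_1$, and the claim follows.

Under competitive pricing, apply Lemma 2 with $a_i$ equal to the monopoly bids. Both $M_i$ and the ratios $m_i(\phi)/m_i(\phi')$ with $1<\phi'<\phi$ increase strictly in $v_i$. Hence $R_i$, which is continuous, increases strictly in $v_i$. So $R_1=R_2$ for at most one value of $r_1$.

Suppose that $R_1>R_2$, the other case being symmetric. On the open set $\{a<R_2\}$, continuity follows from (1) and (2). On the interior of its complement, it follows from the pure profile. This proves the claim.

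Now suppose that $\liminf r_1[t]<\limsup r_1[t]$. Strictly between these values there is an interval on which $h_1\le0$ throughout or $h_1\ge0$ throughout. By Lemma 1, the steps of $r_1$ and the tails of $\sum\nu_1[t]$ tend to zero. The process therefore cannot cross this interval against the drift infinitely often, a contradiction. ∎

## Appendix D: Proof of Lemma 3

For $s\ge3$ we have $M_s=1+\kappa/(s-2)+O(\kappa^2)<\sqrt{v_s}$, so bidding $M_s$ is strictly dominant. Also
$$M_1=v_1>M_2=1+\kappa(1+\ell)+O(\kappa^2)>M_3>\dots>M_S .$$

Seller 1 can secure $Q_1m_1(M_2)$, and seller 2 can secure $Q_2m_2(M_3)$. These guarantees equal $\kappa^2(Q_iz_i+O(\ell))$. By the definition of $\mathcal Z$, they exceed
$$Q_3\max m_i=\kappa^2\big(Q_3(1+z_i)^2/4+O(\kappa)\big).$$

Suppose that the lowest point of the supports of sellers 1 and 2 is below $M_3$. Then one of them has optimal bids below $M_3$ that beat the other with arbitrarily small probability. Indeed, if there is an atom at that point, take its sole owner or the loser of the tie. Otherwise take optimal bids approaching that point. This seller earns at most $Q_3\max m_i$, a contradiction.

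The same bound shows that deviating below $M_3$ is unprofitable when the other seller bids at least $M_3$. Since $\sqrt{v_i}<M_3$, the equilibria are exactly those of Lemma 2 with $a_1=a_2=M_3$. As $m_i(M_2)/m_i(M_3)=1-O(\ell)>\theta$, we have $R_1>R_2=M_2$. So the NE is unique.

Write $\phi=1+\kappa(1+y)$. Up to $O(\kappa)$ at the endpoints, $y$ ranges over $[0,\ell]$, and
$$-\partial_y\log m_i=\lambda_i+O(\ell),\qquad\lambda_i=(1-z_i)/z_i .$$
By (1), seller 1 has density $\theta\lambda_2/(1-\theta)+O(\ell)$ in $y$ and an atom at the top. Seller 2 has density $\lambda_1/(1-\theta)+O(\ell)$ and an atom at the bottom. Up to factors $1+O(\kappa)$, the integrands in (2) are
$$\kappa(1+\ell)\Big(1-\frac{\ell-y}{z_1-y}\Big)\qquad\text{and}\qquad\theta\kappa\Big(1+\frac{y}{z_2-y}\Big).$$
Integration gives the expansion, with $g_1=-\theta\lambda_2/z_1$ and $g_2=\lambda_1/z_2$. ∎

## Appendix E: Two Lemmas on Planar Systems

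**Lemma 4.** *Let $f,g$ be analytic, with $f(0)=g(0)=0$, $g'(0)>0$, and $(f/g)'(0)>0$. Then the origin is asymptotically stable for $\ddot\xi+f(\xi)\dot\xi+g(\xi)=0$.*

*Proof.* Write $f=\lambda g+\tilde f$ with $\lambda=f'(0)/g'(0)$. Then $\tilde f(\xi)>0$ for small $\xi\ne0$. The function
$$H=\int_0^\xi g(w)\,dw+\int_0^{\dot\xi}\frac{w\,dw}{1+\lambda w}$$
is locally positive definite, and $\dot H=-\tilde f(\xi)\dot\xi^2/(1+\lambda\dot\xi)\le0$. LaSalle's invariance principle finishes the proof. ∎

**Lemma 5.** *Let $G_0$ be a smooth planar field on a disc $U$ whose center is an asymptotically stable zero with nonreal eigenvalues. Let $G$ be a smooth field sufficiently $C^1$-close to $G_0$, whose Jacobian has positive trace at its nearby zero $z^*$. Then there are $\delta>0$ and a nonempty open set $O\subset U$ with the following property. Suppose that $z[0]\in O$ and*
$$z[t+1]-z[t]=\tau_t\big(G(z[t])+\eta_t\big)+\nu_t,$$
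*where $0<\tau_t\le\delta$, $\sum\tau_t=\infty$, $\sup_n|\sum_{t<n}\nu_t|\le\delta$, and $|\eta_t|\le\delta$ until the sequence leaves $U$. Then it never leaves $U$, and*
$$\limsup_{t\to\infty}\ w\cdot(z[t]-z^*)>0\qquad\text{for every }w\ne0 .$$

*Proof.* Use coordinates in which the Jacobian of $G_0$ is a multiple of a rotation. On a small disc $B'\subset U$, the angular speed about the zero is bounded away from zero, uniformly for fields near $G_0$.

By asymptotic stability, we can choose a smaller closed disc $B$ and a time $T$, longer than one revolution, with two properties. The flow of $G_0$ keeps $B$ in the interior of $B'$ up to time $T$, and its time-$T$ map sends $B$ into the interior of $B$. Both properties persist for $G$.

The point $z^*$ is a repelling focus of $G$. So $G$ points strictly outward across the boundary of a small open ellipse $E$ around $z^*$. The time-$T$ map of $G$ therefore sends the compact annulus $B\setminus E$ into its interior, which we take as $O$.

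Split the indices into blocks whose step sizes sum to a value in $[T,T+\delta]$. By Gronwall's inequality, a block that starts in the annulus follows the flow with error $O(\delta)$. For small $\delta$, it stays in $U$ and ends in the annulus. By induction, every block follows a full turn around $E$ with error $O(\delta)$, which proves the claim. ∎

## Appendix F: Proof of Theorem 2

*Step 1: The limiting field.* Use the capacities (3). Fix $z^*\in\mathcal Z$, and let $r^*$ be the state (4) with $z=z^*$ and $v_3=\dots=v_S$. Choose the ratings
$$\omega_s=\Omega\,r_s^*/\bar q_s(r^*),\tag{5}$$
with $\Omega>0$ small enough that they are all below 1. Put $\delta_i=\bar q_i(r)/\bar q_i(r^*)-1$. Only sellers 1 and 2 have variable expected sales, and their reputations are $1/V+O(\kappa)$. Hence
$$h_i=\frac\Omega V\Big(\delta_i-\frac{\delta_1+\delta_2}{V}+O(\kappa)\Big),\qquad i=1,2.\tag{6}$$

Let $\alpha=1/(V-1)$ and $\tilde g_i=g_i-g_i(z^*)$. By Lemma 3, the drift of $z$ is a positive constant times $G(z)+O(\ell)$, where
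$$G=(\tilde g_1-\alpha\tilde g_2,\ \tilde g_2-\alpha\tilde g_1).$$

Put $x=z-z^*$ and $d_i=1-z_i^*$. Multiplying $G$ by $z_1z_2$ is a change of time, and gives
$$\dot x_1=Ax_1+Bx_2+Px_1x_2,\qquad\dot x_2=-Cx_1-Dx_2-Nx_1x_2,$$
with the positive coefficients
$$A=\frac{\theta d_2+\alpha}{z_1^*},\qquad B=\frac{\theta+\alpha d_1}{z_2^*},\qquad P=\frac{\theta d_2+\alpha d_1}{z_1^*z_2^*},$$
$$C=\frac{1+\alpha\theta d_2}{z_1^*},\qquad D=\frac{d_1+\alpha\theta}{z_2^*},\qquad N=\frac{d_1+\alpha\theta d_2}{z_1^*z_2^*}.$$
The trace is $A-D$, and the determinant is
$$BC-AD=\frac{\theta(1-\alpha^2)(1-d_1d_2)}{z_1^*z_2^*}>0 .$$

*Step 2: A stability test.* Suppose that $A=D$, so the eigenvalues are purely imaginary. Put $E=1+Nx_2/C$, $\xi=\log E$, and $J=PC/N$. Then $\dot\xi=-Nx_1-A(1-1/E)$. Differentiating and eliminating $x_1$ gives $\ddot\xi+f\dot\xi+g=0$, where
$$f=-(E-1)\Big(J+\frac AE\Big),\qquad g=(E-1)\Big(BC-AJ+\frac{A(J-A)}E\Big).$$
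Here $g'(0)=BC-A^2>0$ and
$$(f/g)'(0)=\frac{A(BC-J^2)}{(BC-A^2)^2}.$$
By Lemma 4, $z^*$ is asymptotically stable if
$$A=D\qquad\text{and}\qquad B>C(P/N)^2.\tag{7}$$

*Step 3: The reference point for part (a).* Here $\alpha<1/4$. At $d_2=0$,
$$z_1^*(A-D)=\alpha(1-\theta)-d_1(1-d_1-\alpha\theta).$$
This quadratic in $d_1$ is positive at $0$ and negative at $(1-\theta)/2$, so it has a simple root between them. At that root $P/N=\alpha$, and $A=D$ gives $B-\alpha^2C=\theta(1-\alpha^2)>0$. Also
$$4z_1^*/(1+z_1^*)^2>z_1^*>\theta>Q_3/Q_1 .$$
The simple root and these strict inequalities persist for small $d_2>0$. For such $d_2$ we also have $4Q_2z_2^*>Q_3(1+z_2^*)^2$. We obtain a point of $\mathcal Z$ satisfying (7), at which an arbitrarily small change of $d_1$ makes the trace positive.

*Step 4: The reference point for part (b).* Take $d_1=d_2=d$. The trace is $(1-\theta)(\alpha-d)/(1-d)$. At $d=\alpha$, the inequality in (7) follows from
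$$(\theta+\alpha^2)(1+\alpha\theta)^2-(1+\alpha^2\theta)(\theta+\alpha)^2=\theta(1-\theta)(1-\alpha)^3(1+\alpha)>0 .$$
At this point $4z_i^*/(1+z_i^*)^2=1-(2V-3)^{-2}$, so $z^*\in\mathcal Z$ by hypothesis. Decreasing $d$ slightly makes the trace positive and keeps $z_1^*=z_2^*$.

*Step 5: The reputation process.* In either case, let $G_0$ be the field for the point satisfying (7). Let $U$ be a disc around that point with closure in $\mathcal Z$. Let $G$ be the field for a nearby $z^*$ with positive trace, and take $\delta$ and $O$ from Lemma 5.

Fix $\ell$ so small that the error $O(\ell)$ in Step 1 is below $\delta/2$ on $U$. Start with $z[0]\in O$ and $|v_s/v_3-1|<\kappa/2$ for $s\ge3$.

While the state satisfies (4) with $z\in U$, the weighted sales of each seller $s\ge3$ follow an i.i.d. sequence. By (5), these sequences have a common mean. By the strong law of large numbers, the ratios of the resulting totals stay within $\kappa$ of 1 forever, with probability tending to one as $Y[0]\to\infty$.

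The step size $\tau_t$ is a constant times $1/Y[t]$, and $Y[t]\le Y[0]+SVt$. Together with Lemma 1, this verifies all hypotheses of Lemma 5 with probability tending to one. On that event $z[t]$ stays in $U$ and has no limit. In part (b), taking $w=\pm(1,-1)$ gives the overtaking claim.

Finally, the NE at a given state does not depend on the ratings, and $h$ is linear in them. The argument therefore holds for all ratings near (5). ∎

## Appendix G: Proof of Theorem 3

*Step 1: The market.* Let $v_1^*=9/4$, $v_3^*\in(1,16/9)$, and $v_2^*=V-v_1^*-v_3^*$. Take $k_1=k_3=1$ and $k_2=1/(2v_2^*)$. Near $v^*$, seller 3 is last and only seller 2's capacity binds. Seller 1's bid exceeds seller 2's by
$$\Lambda=\sqrt{v_1}-1-\frac{v_2}{2v_2^*},$$
which vanishes at $v^*$.

Let $\epsilon=(Q_1-Q_2)/(Q_1+Q_2)$ and $\iota=(1,-1,0)$. We can choose the ratings so that
$$\omega_s\bar q_s/r_s=\Omega(1\pm\epsilon\iota_s)f_s(v_s),\qquad f_s(v_s^*)=1 .$$
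The upper sign applies when seller 1 is first, and we call the two drifts $h^\pm$. The functions $f_1,f_3$ are proportional to $(\sqrt v-1)/v^2$, and $f_2$ is proportional to $1/v$.

Write $f_s'(v_s^*)=-1/n_s$. Then $n_1=9/2$ and $n_2=v_2^*>n_1+17/36$. As $v_3^*$ runs from $1$ to $16/9$, $n_3$ runs from $0$ to $-\infty$. Choose $v_3^*$ so that $n_1+n_2+n_3=-1/5$.

*Step 2: Trapping.* At $\epsilon=0$, linearize in $w=v-v^*$, where $\sum_s w_s=0$. The derivative of $\sum_s w_s^2/v_s^*$ is a negative multiple of $\sum_s w_s^2/n_s$. The latter form is positive definite, because
$$\frac{w_1^2}{n_1}+\frac{w_2^2}{n_2}\ge\frac{w_3^2}{n_1+n_2}\qquad\text{and}\qquad|n_3|>n_1+n_2 .$$
Hence there is an ellipse $E$ around $v^*$ such that, for small $\epsilon$, both drifts point strictly inward near its boundary. Each drift has exactly one zero $v^\pm$ in $E$.

The sequence $r[t]-\sum_{j<t}\nu[j]$ moves in small steps along these drifts. By Lemma 1, a process started near $v^*$ stays in $E$ with probability tending to one.

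*Step 3: Each zero lies on the wrong side.* At a zero, the three rates $\omega_s\bar q_s/r_s$ agree. This gives
$$v_s^\pm-v_s^*=\pm\epsilon n_s(\iota_s-\lambda)+O(\epsilon^2),\qquad\lambda=5(n_2-n_1)>2 .$$
Therefore $\Lambda(v^\pm)=\pm\epsilon(2-\lambda)+O(\epsilon^2)$, and $\Lambda(v^+)<0<\Lambda(v^-)$. Moreover, $h_1^+>h_1^-$ and $h_2^+<h_2^-$, so $\nabla\Lambda\cdot(h^+-h^-)>0$. All these properties persist for nearby ratings.

*Step 4: No limit exists.* Suppose that the process stays in $E$ and converges. Since $\sum1/Y[t]=\infty$, Lemma 1 puts zero in the convex hull of the limit points of $h[t]$. By Step 3, both orders must then occur infinitely often. At the limit, $\Lambda=0$ and $\beta h^++(1-\beta)h^-=0$ for some $\beta\in(0,1)$. It follows that $\nabla\Lambda\cdot h^+>0$ there.

We exclude such limits by an escape argument like that of [5]. Cover all such points by countably many small balls, and let $Z=Y\Lambda$. Almost surely $Y\to\infty$ if the process stays in $E$. Inside one ball, for large $Y$, the increments of $Z$ are bounded. Their conditional mean is bounded below by a positive constant whenever seller 1 is first. So for some $\mu,p>0$, in all such slots,
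$$\mathbb E\big[e^{-\mu Z[t+1]}\mid\text{past}\big]\le(1-p)\,e^{-\mu Z[t]} .$$

Seller 1 is first only if $Z\ge0$, and seller 2 only if $Z\le0$. By optional stopping, whenever seller 1 is first, seller 2 regains first place before the process leaves the ball with probability at most $1-p$. Infinitely many reversals without leaving the ball therefore have probability zero. ∎

## Appendix H: Proof of Theorem 4

If $Y$ is bounded, every $X_s$ converges, and so does $r$. Assume that $Y\to\infty$. All sellers have the same monopoly amount function
$$x(r)=V\min\{(\sqrt v-1)_+/v,\ k\},\qquad v=Vr,$$
where $k=1/4$ if all capacities are at least $V/4$. Both $x(r)$ and $x(r)/r$ are Lipschitz.

*Step 1: The ranks freeze.* For large $Y$, the map $y\mapsto y+\omega x(y/Y)$ is strictly increasing for every $\omega\le1$. Suppose that $\omega_i\ge\omega_j$ and $r_i>r_j$. Seller $j$ sells only if seller $i$ does, so $r_i>r_j$ holds forever.

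A tie between active sellers produces such a permanent order in one slot with probability bounded below. It suffices that both sell if their ratings differ, or that exactly one sells if their ratings agree. Inactive sellers remain inactive. So, almost surely, the active set and its ranks $\pi(s)$ are eventually constant. We give the inactive sellers the remaining ranks.

*Step 2: A potential.* From then on,
$$h_s=r_s(f_s-\bar f),\qquad f_s=\omega_sQ_{\pi(s)}x(r_s)/r_s,\qquad\bar f=\sum_sr_sf_s .$$
The standard replicator potential $\Phi=\sum_s\int_0^{r_s}f_s$ has a Lipschitz gradient and satisfies
$$\nabla\Phi\cdot h=\sigma^2:=\sum_sr_s(f_s-\bar f)^2 .$$
Since $\Phi$ is bounded and there are finitely many $\pi$, Lemma 1 gives $\sum_t\sigma^2(r[t])/Y[t]<\infty$ almost surely.

Suppose that $r[t]$ has no limit. Its steps tend to zero, so its limit set is connected and infinite. Suppose further that $\sigma^2>0$ at a limit point, and take a small ball around that point that excludes another limit point. The sum of $1/Y[t]$ over visits to the ball is finite. By Lemma 1, the process cannot travel from near the center to the outside infinitely often, a contradiction. Hence $\sigma^2=0$ on the limit set.

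*Step 3: There are finitely many candidates.* At a limit point, inactive sellers have $v_s=0$. Active sellers have $v_s\ge1$ and a common value $f_s=\Gamma$. The value $\Gamma=0$ gives at most one point.

For $\Gamma>0$, put $c_s=1/(V^2\omega_sQ_{\pi(s)})$. Each active $v_s$ is the smaller root of $\sqrt v-1=c_s\Gamma v^2$, the larger root, or $k/(c_s\Gamma)$. Each of these branches is algebraic in $\Gamma$, and analytic in the interior of its domain, an interval with left endpoint 0.

An infinite limit set would force $\sum_sv_s(\Gamma)\equiv V$ for one choice of branches. But the last two branches diverge as $\Gamma\to0$, and the first is strictly increasing. This is a contradiction. ∎

## Appendix I: Proof of Theorem 5

*Step 1: A planar system.* For $z_1,z_2>0$, define
$$\xi=\log(1+z_1/z_2),\qquad\psi(\xi)=2+(\xi-1)e^\xi>0,\qquad n(\xi)=e^\xi-2-\xi .$$
Given $\epsilon,\xi^*>0$, write $\psi^*=\psi(\xi^*)$ and consider
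$$\dot z_1=\epsilon(\xi-\xi^*),\qquad\dot z_2=z_2\psi(\xi)-\psi^*.\tag{8}$$
At the zero $z^*=(e^{\xi^*}-1,1)$, the trace is $\epsilon e^{-\xi^*}-n(\xi^*)$ and the determinant is $\epsilon e^{-\xi^*}\psi^*>0$. Let $\xi_0$ be the positive root of $n$. Take $\xi^*$ slightly above $\xi_0$, and set $\epsilon=e^{\xi^*}n(\xi^*)$, so that the trace vanishes.

To prove stability, put $\sigma=e^\xi-1$ and $\chi=\log\sigma$, and multiply the field by $z_1/\psi$. This gives $\dot\chi=F-z_1$ and $\dot z_1=z_1K$, where
$$F=\frac{\epsilon(\xi-\xi^*)+\psi^*\sigma}{\psi},\qquad K=\frac{\epsilon(\xi-\xi^*)}{\psi}.$$
Hence $\ddot\chi-(F_\chi+K)\dot\chi+FK=0$. At the zero, $F>0$ and $F_\chi=0$. So Lemma 4 applies if $-\epsilon F_\chi/K$ has a positive derivative there.

That function is jointly analytic in $(\xi,\xi^*)$, because $F_\chi$ vanishes at $\xi=\xi^*$. Using $(\sigma/\psi)'=-e^\xi n/\psi^2$, its value for $\xi^*=\xi_0$ is
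$$\psi^*\cdot\frac\sigma\psi\cdot\frac{n(\xi)}{\xi-\xi_0}.$$
At $\xi_0$ the middle factor is positive and stationary, and the last factor has derivative $n''(\xi_0)/2>0$. So the zero is asymptotically stable for all $\xi^*$ slightly above $\xi_0$.

Fix such a choice with $\epsilon<1/8$, and a small disc $U$ around the zero. Lowering $\xi^*$ slightly at fixed $\epsilon$ makes the trace positive. Lemma 5 now supplies a tolerance $\delta$, which is an absolute constant.

*Step 2: The market.* Put $\theta=Q_3/Q_2$ and $\ell=\theta/(8\epsilon)$. Give every seller $k_s=\kappa$, and consider the states
$$v_i=1+\kappa w_i,\qquad w_1=2(1-\ell z_1),\qquad w_2=1+\ell z_2,\qquad z\in U .$$
Let $\ell$ be small and $V$ large, and then let $\kappa\to0$. Seller 3 has the dominant bid $M_3=1+\kappa v_3>M_1>M_2$, so his expected sales are constant. Sellers 1 and 2 compete for ranks 2 and 3.

In the variable $y=(\phi-1)/\kappa$, their caps tend to 1, their monopoly bids tend to $w_i/2$, and $m_i/\kappa^2\to y(w_i-y)$. Since $w_i-1>\theta w_i^2/4$, we have $R_i=M_i$. Lemma 2 gives a unique NE.

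In the limit, write $y=1-\ell u$ with $0\le u\le z_1$. For $0<u<z_1$, (1) gives
$$F_1=\frac{2\epsilon}{z_2+u}+O(\ell),\qquad W_1=1-O(\ell^2),\qquad-\frac{dF_2}{du}=2\ell^2(z_1-u)+O(\ell^3).$$
Seller 2's remaining mass is at $y=w_2/2$. Up to factors independent of the state, the expected amounts are therefore
$$\mathbb E[yW_1]=1-2\epsilon\ell\,\xi+O(\ell^2)$$
for seller 1 and, by (2),
$$\frac{w_2^2}2\,\mathbb E\Big[\frac1{w_2-y}\Big]=1+\ell\Big(z_2+\int_0^{z_1}\frac{z_1-u}{z_2+u}\,du\Big)+O(\ell^2)=1+\ell z_2\psi(\xi)+O(\ell^2)$$
for seller 2.

Choose the ratings by (5), with $r^*$ the state at $z^*$. Formula (6) again applies. It shows that the drift of $z$ is $\Omega/\kappa$ times the sum of the field (8) and an error. Uniformly on $U$, this error is $O(\ell+1/V)+o(1)$ as $\kappa\to0$.

Choose $\gamma$, and then $\kappa$, so that the error is below $\delta/2$. Lemmas 1 and 5 complete the proof as in Step 5 of Appendix F. ∎
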